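# Talagrand's concentration inequality in a β mixing framework

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $Z$ be the supremum of a centered empirical process over a countable class of functions bounded by $U$, for $n$ observations with β-mixing coefficients $(\beta_l)$. We prove that $Z$ is concentrated on both sides of its own expectation, with the variance factor
$$v=n\sigma^2+U\sum_{0\le l<n}\min\big(\mathbb EZ+(l+1)U,\ nU\beta_l\big),$$
where $\sigma^2$ bounds the weak variance per unit of time. The inequality has Bernstein's form at any scale $qU$, with a universal constant and a remainder $2n\beta_q/q$. No entropy condition, Markov property, stationarity or joint density is assumed. For every mixing rate, the second term of $v$ is optimal once $\mathbb EZ/U$ exceeds an explicit level. When the uniform mixing coefficients are summable, the Bernstein form of Talagrand's inequality holds without remainder. As an application, we build a global wavelet thresholding estimator which involves no unknown constant. It is adaptive in $\mathbb L_\pi$, $2\le\pi<\infty$, for bounded compactly supported densities, under explicit conditions of arithmetic mixing.

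*Key words and phrases:* Absolutely regular variables, concentration of measure, empirical processes, uniform mixing, stopping times, adaptive estimation.

RÉSUMÉ. – Pour des observations absolument régulières et une classe dénombrable uniformément bornée, nous montrons que le supremum du processus empirique centré se concentre de part et d'autre de son espérance. L'inégalité est de type Bernstein et fait intervenir la variance faible. Elle comporte un terme de reste, qui disparaît si les coefficients de mélange uniforme sont sommables. Sous des conditions de mélange arithmétique, nous en déduisons un estimateur adaptatif par seuillage global ne dépendant d'aucune constante inconnue.

## 1. INTRODUCTION

Consider observations $X_1,\dots,X_n$, a countable class $\mathcal H$ of centered functions bounded by $U$, and
$$Z=\sup_{h\in\mathcal H}\sum_{i=1}^n h(X_i).$$
By duality, the stochastic error of a linear estimator is a variable of this form. Our purpose is to describe the fluctuations of $Z$ around $\mathbb EZ$ when the observations are dependent.

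For independent and identically distributed observations the answer is due to Talagrand [22], with sharp constants by Bousquet [5] and Klein and Rio [12]. If $\sigma^2=\sup_h\operatorname{Var}h(X_1)$, its Bernstein form reads
$$\mathbb P\Big(|Z-\mathbb EZ|>K\big(\sqrt{t\,(n\sigma^2+U\,\mathbb EZ)}+Ut\big)\Big)\le e^{-t},\qquad t\ge1.\tag{1}$$
Two features make (1) useful. The centering is exactly $\mathbb EZ$, on both sides. The variance is the weak one, with the supremum outside the expectation. Together they show that the fluctuations of $Z$ are usually much smaller than $Z$ itself.

Tribouley and Viennet [23] brought this tool to absolutely regular sequences in order to study a global thresholding estimator. They cut the sample into blocks, make the even blocks independent by Berbee's coupling [4], do the same for the odd blocks, and apply Talagrand's theorem to each family. Coupling of blocks has remained the standard method, see for instance [6], [7], [13], [14], [25]. It bounds $Z$ by a sum of two suprema, whose expectation may be much larger than $\mathbb EZ$. It therefore gives neither the exact centering nor the lower deviations. Accordingly, the threshold of [23] is an explicit upper bound for the noise, and it contains the unknown mixing coefficients.

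Other methods keep one of the two features. The inequalities of Marton [15], Rio [18] and Paulin [17] for Lipschitz functions are exactly centered, but give a variance of order $nU^2$. For uniformly mixing sequences with $\sum\Phi_l^{1/2}<\infty$, Samson [20] obtains exactly centered inequalities for suprema. For signed functions, however, his variance is $\sum_i\mathbb E\sup_h h^2(X_i)$. For geometrically ergodic Markov chains, Adamczak [1] obtains the weak variance in a bound for the deviations above a multiple of $\mathbb EZ$. This multiple is brought close to one in [2] under strong aperiodicity. To our knowledge, (1) was not known under uniform mixing, or even for 1-dependent sequences.

We now describe our results. Let $\sigma^2$ bound the variance per unit of time of the partial sums of $h(X_i)$, for every $h\in\mathcal H$. Theorem 2.1 states that for every $t\ge1$ and every integer $q\ge1$,
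$$\mathbb P\Big(|Z-\mathbb EZ|>K\big(\sqrt{tv}+qUt\big)\Big)\le e^{-t}+\frac{2n\beta_q}{q},\tag{2}$$
where $K$ is universal and
$$v=n\sigma^2+U\sum_{l=0}^{n-1}\min\big(\mathbb EZ+(l+1)U,\ nU\beta_l\big).\tag{3}$$
In contrast with the bounds obtained by coupling, the variance factor does not grow with $q$. We also prove that $\operatorname{Var}Z\le Kv$, together with a Rosenthal inequality. Proposition 2.1 shows that the sum in (3) has the right order for every mixing rate, as soon as $\mathbb EZ/U$ is allowed to reach an integer $z$ with $n\beta_z\le z$. Theorem 2.2 states that under uniform mixing (1) itself holds, with $U$ multiplied by $1+\sum\Phi_l$.

We then return to the problem of [23]. Since the noise at a resolution level is close to its expectation, it can be measured by comparing the two halves of the sample. The resulting estimator requires no bound on the density, no mixing constant and no block length. For $\beta_l=O(l^{-(1+\theta)})$, it is adaptive under the condition $\theta>\pi-2+\pi^2/2$ of [23]. It is adaptive in probability as soon as $\theta>\pi-2$.

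The proof of (2) uses neither coupling nor Talagrand's theorem. We follow the conditional expectation of $Z$ given the past, after multiplying the part of the sum already observed by $1\pm\varepsilon$. By convexity this creates a drift which offsets the fluctuations. The device is related to the infimum-convolution proofs of Maurey [16] and Samson [21] for product measures, and the fluctuations are compared with the drift by a leave-out argument as in [5]. Under dependence, each conditioning costs an error as large as one observation, so that one cannot proceed one observation at a time. The main new step is a choice of stopping times between which the drift is large enough to absorb this error. An iteration in the manner of Hoffmann-Jørgensen [11] then gives the exponential tail.

Section 2 contains the concentration inequalities, Section 3 the estimator, and Section 4 the proofs.

## 2. ABSOLUTELY REGULAR PROCESSES AND CONCENTRATION

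### 2.1. Mixing coefficients

Let $X_1,\dots,X_n$ take their values in a Polish space. Put $\mathcal F_k=\sigma(X_1,\dots,X_k)$, with $\mathcal F_0$ trivial. For $0\le k<j\le n$, let
$$\delta_k(j)=\sup_A\big|\mathbb P\big((X_j,\dots,X_n)\in A\mid\mathcal F_k\big)-\mathbb P\big((X_j,\dots,X_n)\in A\big)\big|,$$
computed from a regular conditional law, and let $\delta_k(j)=0$ for $j>n$. The coefficients of absolute regularity and of uniform mixing are
$$\beta_l=\max_k\mathbb E\,\delta_k(k+l),\qquad \Phi_l=\max_k\operatorname{ess\,sup}\delta_k(k+l),\qquad l\ge1,$$
and we set $\beta_0=1$. Both sequences are nonincreasing and vanish for $l\ge n$, and $\beta_l\le\Phi_l$. For a sample from a stationary process, they are bounded by the usual coefficients of the process.

### 2.2. Concentration inequalities

We allow the functions to depend on time. Let $\mathcal H$ be a countable set of $n$-tuples $h=(h_1,\dots,h_n)$ of measurable real functions. Assume that for all $h\in\mathcal H$, all $i$ and all $0\le k<k'\le n$,
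$$\mathbb Eh_i(X_i)=0,\qquad |h_i|\le U,\qquad \operatorname{Var}\Big(\sum_{i=k+1}^{k'}h_i(X_i)\Big)\le\sigma^2(k'-k).\tag{4}$$
Put $Z=\sup_{h\in\mathcal H}\sum_{i=1}^nh_i(X_i)$, so that $0\le\mathbb EZ\le nU$. Symmetric classes give suprema of absolute values, and norms in separable Banach spaces.

THEOREM 2.1. – *Assume* (4) *and define $v$ by* (3). *There is a universal constant $K$ with the following properties.*

(i) *Inequality* (2) *holds for every $t\ge1$ and every integer $q\ge1$.*

(ii) *We have $\operatorname{Var}Z\le Kv$. For every $r\ge2$ there is a constant $K(r)$, depending only on $r$, such that*
$$\mathbb E|Z-\mathbb EZ|^r\le K(r)\Big(v^{r/2}+nU^r\sum_{l\ge1}l^{r-2}\beta_l\Big).$$

THEOREM 2.2. – *Assume* (4) *and let $\Lambda=1+\sum_{l\ge1}\Phi_l$. There is a universal constant $K$ such that, for every $t\ge1$,*
$$\mathbb P\Big(|Z-\mathbb EZ|>K\big(\sqrt{t\,(n\sigma^2+\Lambda U\,\mathbb EZ)}+\Lambda Ut\big)\Big)\le e^{-t}.$$

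*Remark 1.* – For independent variables, both theorems give back (1). For a single function, (2) is an inequality of the Fuk–Nagaev type studied by Rio [19], and the series in (ii) is the one in Viennet's moment inequality [24]. We do not seek sharp numerical constants, nor the Poissonian refinement of (1).

*Remark 2.* – Consider a Markov chain whose $T$-step transition laws from any two points are within $1/2$ in total variation. Then $\Phi_l\le2^{-\lfloor l/T\rfloor}$, and Theorem 2.2 applies with $\Lambda\le2T$. No reversibility or minorization is needed.

*Remark 3.* – Let $U=1$ and $\beta_l\le Bl^{-(1+\theta)}$ with $\theta>0$. Then
$$v\le n\sigma^2+C(B,\theta)\Big(n^{\frac1{1+\theta}}(\mathbb EZ)^{\frac{\theta}{1+\theta}}+n^{\frac2{2+\theta}}\Big).$$
Hence $Z/\mathbb EZ\to1$ in $\mathbb L_2$ along any sequence of classes for which $\sigma\sqrt n+n^{1/(2+\theta)}=o(\mathbb EZ)$.

### 2.3. Optimality

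The term $n\sigma^2$ is already needed for one function. The next result concerns the terms which contain the mixing coefficients.

PROPOSITION 2.1. – *Let $1=b_0\ge b_1\ge\dots\ge0$, $n\ge1$ and $\sigma>0$. In each of the following cases there exist a strictly stationary real process with $\beta_l\le b_l$ for all $l$, and a class satisfying* (4) *with $U=1$, having the stated property.*

(i) *Given an integer $z\in[1,n]$: $\ \mathbb EZ\le z$ and $\operatorname{Var}Z\ge\frac1{12}\sum_{l<n}\min(z,nb_l)$.*

(ii) *Given an integer $q\in[1,n]$ with $nb_q\le q$: $\ \mathbb P(Z-\mathbb EZ\ge q/6)\ge nb_q/(4q)$.*

If $nb_z\le z$, then $\min(z+l+1,nb_l)\le2\min(z,nb_l)$ for every $l$. In that case, as $\sigma\to0$, the largest variance compatible with $U=1$, $\mathbb EZ\le z$ and $\beta_l\le b_l$ equals $\sum_{l<n}\min(z,nb_l)$ up to universal constants. Part (ii) shows that deviations of order $qU$ can occur with a probability of the order of the remainder in (2).

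## 3. ESTIMATION

### 3.1. The estimator

Let $2\le\pi<\infty$. We observe $X_1,\dots,X_{2n}$ from a strictly stationary real process with marginal density $f$, such that
$$\beta_l\le B\,l^{-(1+\theta)}\quad\text{for all }l\ge1.\tag{5}$$
Let $\{\varphi_{0k},\psi_{jk}:j\ge0,\ k\in\mathbb Z\}$ be an orthonormal basis of bounded, compactly supported wavelets. Write $\alpha_0=(\alpha_{0k})_k$ and $\zeta_j=(\zeta_{jk})_k$ for the coefficients of $f$, and $|\cdot|_\pi$ for the $l_\pi$-norm. For $s>0$, let $\mathcal D(s,M)$ be the set of densities supported in $[-M,M]$, bounded by $M$, and such that
$$|\zeta_j|_\pi\le M\,2^{-j(s+1/2-1/\pi)}\quad\text{for all }j\ge0.$$
Each Besov class of smoothness $s$ treated in Theorem 3.1 of [23] is contained in some $\mathcal D(s,M)$. On these classes, the minimax rate for independent data is $n^{-s/(1+2s)}$ [8].

Let $\hat\alpha_0$ and $\hat\zeta_j$ be the empirical coefficients of the whole sample. Let $\hat\zeta_j'$ and $\hat\zeta_j''$ be those of its first and second halves. With $2^{j_1}\le n<2^{j_1+1}$ and $r_j=2^{j/\pi}n^{-1/2}$, define
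$$\hat f=\sum_k\hat\alpha_{0k}\varphi_{0k}+\sum_{j=0}^{j_1}\mathbf 1\Big\{|\hat\zeta_j|_\pi>|\hat\zeta_j'-\hat\zeta_j''|_\pi+r_j\Big\}\sum_k\hat\zeta_{jk}\psi_{jk}.$$
This estimator depends only on the data, the basis and $\pi$.

### 3.2. Result

THEOREM 3.1. – *Fix $s,M,B,\theta$. The following statements hold uniformly over the processes which satisfy* (5) *and whose density belongs to $\mathcal D(s,M)$.*

(i) *If $\theta>\pi-2$, then $\displaystyle\lim_{\lambda\to\infty}\limsup_{n\to\infty}\mathbb P\big(\|\hat f-f\|_\pi>\lambda n^{-s/(1+2s)}\big)=0$.*

(ii) *If $\theta>\pi-2+\pi^2/2$, then $\mathbb E\|\hat f-f\|_\pi^\pi\le C\,n^{-s\pi/(1+2s)}$.*

*Remark.* – Both estimators of [23] are studied under the condition of (ii), and both require a known bound on $\sum(l+1)^{\pi-2}\beta_l$. Comparing two half-samples is the idea behind the maximal discrepancy penalty of [3]. For the quadratic loss, Lerasle [14] obtains data-driven penalties under mixing by block resampling. We do not claim that the conditions on $\theta$ are necessary.

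## 4. PROOFS

In Sections 4.1 to 4.4 we take $U=1$, by homogeneity. There the letters $C$, $C_0$, $K_1$, $K_2$ stand for universal constants, and $s$ denotes a time.

### 4.1. Preliminary results

Let $E$ be a finite-dimensional normed space. Let $e_i=e_i(X_i)$ be centered vectors of $E$ with $\|e_i\|\le1$, and put $S_{k,k'}=e_{k+1}+\dots+e_{k'}$. Assume that $\mathbb E\langle u,S_{k,k'}\rangle^2\le\sigma^2(k'-k)$ for every linear form $u$ of norm at most 1. For a finite class we take $E=\mathbb R^{\mathcal H}$ with the supremum norm and $e_i=(h_i(X_i))_h$. The assumption then follows from (4) and Minkowski's inequality.

We fix an integer $p\ge1$ and a number $w$ satisfying one of the two conditions
$$(\beta)\quad\sum_{l\ge1}\beta_l\le p,\quad w\ge\sigma^2+\sum_{l\ge p}\beta_l;\qquad\qquad(\Phi)\quad\sum_{l\ge1}\Phi_l\le p,\quad w\ge\sigma^2.$$
Each condition is inherited by any subsample of consecutive observations. Put
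$$\Gamma_k=2\sum_{j>k}\delta_k(j),\qquad\Gamma_k^*=\Gamma_k\mathbf 1\{\Gamma_k>8p\}.$$
Then $\Gamma_0=0$, $\Gamma_k\le2(n-k)$ and $\mathbb E\Gamma_k\le2p$. The variable $\delta_k(j)$ is nonincreasing in $j$. It is a submartingale in $k<j$, because it is a supremum, over a countable generating algebra, of absolute values of martingales.

The first lemma is a familiar estimate, compare [18].

LEMMA 4.1. – *Almost surely, for all $k\le k'$ and all 1-Lipschitz functions $g:E\to\mathbb R$,*
$$\big|\mathbb E(g(S_{k,k'})\mid\mathcal F_k)-\mathbb Eg(S_{k,k'})\big|\le\Gamma_k.$$

*Proof.* – Write $g(S_{k,k'})-g(0)$ as the sum over $k<j\le k'$ of $g(S_{j-1,k'})-g(S_{j,k'})$. This term is a function of $(X_j,\dots,X_n)$ bounded by 1. Its two expectations therefore differ by at most $2\delta_k(j)$. ∎

Since we use regular conditional laws, $g$ and $k'$ may depend on $X_1,\dots,X_k$. They are then held fixed in the unconditional expectation.

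From now on $g$ is convex and 1-Lipschitz. Define
$$A_k(y)=\mathbb E\,g(y+S_{k,n}),\qquad V_k(y)=\mathbb E\big(g(y+S_{k,n})\mid\mathcal F_k\big).$$
Both functions are convex and 1-Lipschitz in $y$, and
$$|V_k(y)-A_k(y)|\le\Gamma_k,\qquad|A_{k+1}(y)-A_k(y)|\le1.\tag{6}$$
For $k\le k'$ we have $A_k(y)=\mathbb EV_{k'}(y+S_{k,k'})$. Using (6), and then Jensen's inequality, we obtain
$$\big|A_k(y)-\mathbb EA_{k'}(y+S_{k,k'})\big|\le2p,\qquad A_k(y)\ge A_{k'}(y)-2p.\tag{7}$$

LEMMA 4.2. – *Let $0=\tau_0\le\tau_1\le\dots\le n$ be stopping times with $\tau_{b+1}-\tau_b\ge\Gamma_{\tau_b}/2$. Then $\Xi=\sum_b(\Gamma^*_{\tau_b})^2$ satisfies $\mathbb E\,\Xi\le32nw$.*

*Proof.* – Under $(\Phi)$ we have $\Gamma_k\le2p$, so that $\Xi=0$. Under $(\beta)$, let $H_k=\sum_{j\ge k+p}\delta_k(j)$. Then $\mathbb EH_k\le w$. For $k\ge s$, the submartingale property gives
$$\mathbb E(H_k\mid\mathcal F_s)\ge\sum_{j\ge k+p}\delta_s(j)\ge\Gamma_s/2-(k-s+p).$$
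Suppose that $\tau_b=s$ and $\Gamma_s>8p$. The right side is at least $\Gamma_s/4$ when $0\le k-s<\Gamma_s/8$. There are at least $\Gamma_s/8$ such integers $k$, and they all belong to $[\tau_b,\tau_{b+1})$. Hence
$$\mathbb E(\Gamma^*_{\tau_b})^2\le32\,\mathbb E\sum_{\tau_b\le k<\tau_{b+1}}H_k,$$
and we sum over $b$. ∎

LEMMA 4.3 (Dubins and Savage [10]). – *Let $(\Delta_b)$ be an adapted square integrable sequence, with conditional means $\mu_b$ and conditional variances $v_b$ given the past. For all $\kappa,x>0$,*
$$\mathbb P\Big(\exists\,b':\ \sum_{b\le b'}\Delta_b\ge x+\sum_{b\le b'}(\mu_b+\kappa v_b)\Big)\le\frac1{1+\kappa x}.$$

The core of the paper is the following maximal inequality.

PROPOSITION 4.1. – *Let $0<\varepsilon\le1/2$, $\omega\in\{-1,1\}$, $\rho=1-\omega\varepsilon$ and $0<\eta<1$. For $y\in E$ and $0\le k_0\le k_1\le n$ with $k_1-k_0\le m$,*
$$\mathbb P\Big(\max_{k_0\le k\le k_1}\omega\big(A_k(y+\rho S_{k_0,k})-A_{k_0}(y)\big)>\alpha\Big)\le\eta,\qquad\text{where }\ \alpha=\frac{K_1}{\eta}\Big(\frac p\varepsilon+\frac{\varepsilon mw}{p}\Big).$$

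Its iteration gives the next bound, from which both theorems follow.

PROPOSITION 4.2. – *Assume* (4). *Let $N,q\ge1$ be integers, let $0<\eta<1$, and put*
$$x=K_2\Big(\eta^{-1}\big(\sqrt{N(nw+p\,\mathbb EZ)}+Np\big)+Nq\Big).$$
*Under $(\beta)$, we have $\mathbb P(|Z-\mathbb EZ|>x)\le2(4\eta)^N+2n\beta_q/q$. Under $(\Phi)$, and if $q\ge p/\eta$, we have $\mathbb P(|Z-\mathbb EZ|>x)\le2(8\eta)^N$.*

### 4.2. Proof of Theorems 2.1 and 2.2

For $\eta=1/50$ and $N=\lceil t\rceil\le2t$, we have $2(8\eta)^N\le e^{-t}$. Theorem 2.2 follows from Proposition 4.2 with $p=\lfloor\Lambda\rfloor$, $w=\sigma^2$ and $q=50p$.

We turn to Theorem 2.1. Let $p_0$ be the least integer $l\ge1$ such that $n\beta_l\le\mathbb EZ+l$, and let $r_0=\sum_{l\ge p_0}\beta_l\le n$. The term of index $l$ in (3) is at least $(\mathbb EZ+l+1)/2$ for $l<p_0$, and equals $n\beta_l$ for $l\ge p_0$. Thus $v\ge1$ and
$$v\ge n\sigma^2+nr_0+\tfrac12\,p_0\,\mathbb EZ+\tfrac14\,p_0^2.\tag{8}$$
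Condition $(\beta)$ holds with $p=p_0+\lfloor r_0\rfloor$ and $w=\sigma^2+r_0$. Since $\mathbb EZ\le n$ and $r_0\le n$, inequality (8) gives
$$nw+p\,\mathbb EZ+p^2\le8v.\tag{9}$$

(i) We may assume that $n\beta_q\le q$, since (2) is trivial otherwise. Then $p_0\le q$ and $r_0\le q+n\beta_q\le2q$, so that $p\le3q$. Proposition 4.2 with $\eta=1/50$ and $N=\lceil t\rceil$ gives (2).

(ii) Take $N=\lfloor r\rfloor+1$. By (9), $\sqrt{N(nw+p\,\mathbb EZ)}+Np\le6N\sqrt v$. For $x\ge100K_2N\sqrt v$, choose $\eta=12K_2N\sqrt v/x$ and $q=\lfloor x/(2K_2N)\rfloor\ge2\sqrt v$. Proposition 4.2 yields
$$\mathbb P(|Z-\mathbb EZ|>x)\le2\big(48K_2N\sqrt v/x\big)^N+2n\beta_q/q.$$
Integrating against $rx^{r-1}dx$, we find
$$\mathbb E|Z-\mathbb EZ|^r\le K(r)\Big(v^{r/2}+n\sum_{q\ge2\sqrt v}q^{r-2}\beta_q\Big).$$
This proves the moment bound. By (8), $2\sqrt v\ge p_0$. For $r=2$ the last term is therefore at most $nr_0\le v$, which proves the variance bound. ∎

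### 4.3. Proof of Proposition 4.2

It suffices to treat a finite class. Indeed, along finite classes increasing to $\mathcal H$ the suprema increase boundedly to $Z$, and Fatou's lemma applies. We may also assume that $N\le n$, because $|Z-\mathbb EZ|\le2n$.

Take $g(y)=\max_hy_h$ and $m=\lceil n/N\rceil\le2n/N$. Fix $\varepsilon$ and $\omega$, let $\rho$ and $\alpha$ be as in Proposition 4.1, and put
$$Y_k=\omega A_k(\rho S_{0,k}).$$
By (6), $|Y_{k+1}-Y_k|\le3$. Since $g$ is positively homogeneous,
$$Y_n-Y_0=\omega(\rho Z-\mathbb EZ)=\omega\rho\,(Z-\mathbb EZ)-\varepsilon\,\mathbb EZ.\tag{10}$$

We divide the time into runs, starting from $R_0=0$. The run starting at $R_i$ *fails* if $Y_k-Y_{R_i}>\alpha+6q$ for some $k$ with $R_i<k\le(R_i+m)\wedge n$. In that case $R_{i+1}$ is the first such $k$. Otherwise $R_{i+1}=(R_i+m)\wedge n$. If fewer than $N$ of the first $2N$ runs fail, then $R_{2N}=n$, and consequently
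$$Y_n-Y_0\le2N(\alpha+6q+3).\tag{11}$$

**Probability of one failure.** A failure needs more than $2q$ steps, so we may assume that $m>2q$. Suppose that $R_i=s$, and put $y=\rho S_{0,s}$ and $k_0=s+2q$. For $k_0\le k\le n$, (6) gives
$$Y_k-Y_s\le\omega\big(A_k(y+\rho S_{k_0,k})-A_{k_0}(y)\big)+6q.$$
A failure thus implies the event of Proposition 4.1 with $k_1=(s+m)\wedge n$. For fixed $y$, this event depends only on $X_{k_0+1},\dots,X_n$. Hence
$$\mathbb P(\text{run }i\text{ fails}\mid\mathcal F_{R_i})\le\eta+\vartheta_i,\qquad\text{where }\ \vartheta_i=\delta_{R_i}(R_i+2q+1).$$

**Probability of $N$ failures.** Under $(\Phi)$ with $q\ge p/\eta$, we have $\vartheta_i\le\Phi_{2q+1}\le p/(2q+1)\le\eta$. By successive conditioning, at least $N$ of the first $2N$ runs fail with probability at most $\binom{2N}N(2\eta)^N\le(8\eta)^N$.

Under $(\beta)$, we use independent auxiliary variables to call a failure of run $i$ ordinary with probability $\eta/(\eta+\vartheta_i)$, and exceptional otherwise. The two kinds of failure have conditional probabilities at most $\eta$ and $\vartheta_i$. The probability of at least $N$ failures among the first $2N$ runs is thus at most $(4\eta)^N+\mathbb E\sum_i\vartheta_i$.

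The times $R_i<n$ are more than $2q$ apart, so each cell $[cq,(c+1)q)$, $c=0,1,\dots$, contains at most one of them. Only the cells with $(c+2)q\le n$ contribute to $\sum\vartheta_i$, and there are at most $n/q$ of these. For such a cell, let $R$ be the time $R_i$ which it contains, or $R=(c+1)q$ if there is none. The cell contributes at most $\delta_R((c+2)q)$. By optional stopping,
$$\mathbb E\,\delta_R((c+2)q)\le\mathbb E\,\delta_{(c+1)q}((c+2)q)\le\beta_q.$$
Therefore $\mathbb E\sum_i\vartheta_i\le n\beta_q/q$.

**Conclusion.** Put $v'=nw+p\,\mathbb EZ$. When (11) holds, (10) and $\rho\ge1/2$ give
$$\omega(Z-\mathbb EZ)\le\frac C\eta\Big(\frac{Np}\varepsilon+\frac{\varepsilon v'}p\Big)+CNq.$$
Choose $\varepsilon=\min\big(1/2,\ p\sqrt{N/v'}\big)$. The bracket is then at most $2\sqrt{Nv'}+4Np$. It remains to add the probabilities for $\omega=1$ and $\omega=-1$. ∎

### 4.4. Proof of Proposition 4.1

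Replace the sample by $X_{k_0+1},\dots,X_{k_1}$ and $g$ by $A_{k_1}(y+\cdot)$. By the first part of (7), this changes the maximum by at most $4p$, which can be absorbed in $\alpha$. We may thus assume that $k_0=0$, $k_1=n\le m$ and $y=0$.

Convexity will be used in the following form. For a convex function $G$ and a constant $c$,
$$\omega\big(G(y+\rho x)-c\big)\le\omega\rho\big(G(y+x)-c\big)+\varepsilon\big(G(y)-c\big).\tag{12}$$
Indeed, for $\omega=1$ the point $y+\rho x$ lies between $y$ and $y+x$. For $\omega=-1$ the point $y+x$ lies between $y$ and $y+\rho x$.

**Step 1: the blocks.** Let $\tau_0=0$. Given $\tau_b=s<n$, put
$$y=\rho S_{0,s},\qquad a=a_b=\max(16p,\Gamma_s),$$
and, for $k\ge s$,
$$D_k=A_s(y)-A_k(y),\qquad W_k=A_k(y+S_{s,k})-A_s(y).$$
The whole sequence $(D_k)$ is $\mathcal F_s$-measurable. Let $T$ be the first $k>s$ at which one of the following holds:

(a) $D_k\ge8a$;

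(b) $k-s\ge a$ and $\sigma^2(k-s)\ge a^2$;

(c) $k=n$.

This horizon is known at time $s$. The block ends at
$$\tau=\tau_{b+1}=T\wedge\min\{k>s:|W_k|\ge60a\}.$$
The increments of $D$ and $W$ are bounded by 1 and 2 respectively, and $D_k\ge-2p$ by (7). Hence
$$-a\le D_k\le9a\quad(s\le k\le T),\qquad|W_k|\le61a\quad(s\le k\le\tau).\tag{13}$$
Moreover $\tau-s\ge\min(a,n-s)\ge\Gamma_s/2$, so that Lemma 4.2 applies. Once $\tau_b=n$, we keep $\tau_{b+1}=n$ and set all the quantities attached to block $b$ equal to zero.

Write $\mathbb E_b$ and $\mathbb P_b$ for conditioning on $\mathcal F_{\tau_b}$, and put $\gamma=\mathbb E_b\Gamma_\tau$. Define
$$M_b=V_\tau(y+S_{s,\tau})-V_s(y),\qquad L_b=V_\tau(y)-V_s(y).$$
The process $V_k(y+S_{s,k})=\mathbb E(g(y+S_{s,n})\mid\mathcal F_k)$, $k\ge s$, is a martingale. Hence $\mathbb E_bM_b=0$. By (6) and (13),
$$|M_b|\le62a+\Gamma_\tau,\qquad|L_b|\le10a+\Gamma_\tau.\tag{14}$$

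**Step 2: the probability of reaching the horizon.** Condition on the past up to time $s$. Let $u$ be a subgradient of $A_T$ at $y$. Its norm is at most 1. Put $\xi_k=\langle u,S_{s,k}\rangle$. By (7) and (13),
$$W_\tau\ge A_T(y+S_{s,\tau})-2p-A_s(y)\ge\xi_\tau-D_T-2p\ge\xi_\tau-10a.\tag{15}$$

Condition (b) fails at time $T-1$, so either $T-1-s<a$ or $\sigma^2(T-1-s)<a^2$. In both cases, with $u$ and $T$ held fixed, the unconditional expectation of $|\xi_T|$ is at most $a+1$. Lemma 4.1 then gives $\mathbb E_b|\xi_T|\le a+1+\Gamma_s\le3a$. The same lemma, applied at time $\tau$ to the linear form $u$, gives $|\mathbb E(\xi_T\mid\mathcal F_\tau)-\xi_\tau|\le\Gamma_\tau$. Consequently
$$\mathbb E_b|\xi_\tau|\le3a+\gamma.$$

By (15), the negative part of $W_\tau$ has conditional mean at most $13a+\gamma$. By (6) and $\mathbb E_bM_b=0$, we also have $\mathbb E_bW_\tau\le a+\gamma$. Therefore $\mathbb E_b|W_\tau|\le27a+3\gamma$. Since $|W_\tau|\ge60a$ on $\{\tau<T\}$,
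$$\mathbb P_b(\tau=T)\ge\frac12-\frac{\gamma}{20a}.\tag{16}$$

**Step 3: the drift.** Let $J_b$ be the event that $\tau=T$ and that (b) or (c) holds at $T$. On $\{\tau=T\}\setminus J_b$, condition (a) holds at $T$. Together with (13), this gives
$$D_\tau\ge-a+9a\big(\mathbf 1\{\tau=T\}-\mathbf 1_{J_b}\big).$$
By (6), $L_b\le-D_\tau+a+\Gamma_\tau$. Using (16), we obtain
$$\mathbb E_bL_b\le-\tf\frac52a+\tfrac32\gamma+9a\,\mathbb P_b(J_b).$$
Since $\Gamma_\tau\le a/2+\Gamma^*_\tau$, it follows that
$$\mathbb E_bL_b\le-a_b+\mathbb E_bc_b,\qquad\text{where }\ c_b=2\Gamma^*_{\tau_{b+1}}+9a_b\mathbf 1_{J_b}.\tag{17}$$

We now bound the sum of the $c_b$. First, $p\,\Gamma_k^*\le(\Gamma_k^*)^2/8$. Next, if block $b$ ends by (b), then $pa_b\le a_b^2\le\sigma^2(\tau_{b+1}-\tau_b)$. Finally, at most one block ends by (c), and for this block $pa_b\le16p^2+\Xi$. Lemma 4.2 therefore yields
$$p\,\mathbb E\sum_bc_b\le C(nw+p^2).\tag{18}$$

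**Step 4: the drift absorbs the variance.** Put $\Delta_b=\omega\rho M_b+\varepsilon L_b$. Inequality (12), with $G=V_\tau$ and $c=V_s(y)$, reads
$$\omega\Big(V_{\tau_{b+1}}(\rho S_{0,\tau_{b+1}})-V_{\tau_b}(\rho S_{0,\tau_b})\Big)\le\Delta_b.\tag{19}$$
We have $a_b^2\le16pa_b+(\Gamma^*_{\tau_b})^2$. Thus (14) gives
$$\Delta_b^2\le C_0\Big(pa_b+(\Gamma^*_{\tau_b})^2+(\Gamma^*_{\tau_{b+1}})^2\Big).$$
Choose $\kappa=\varepsilon/(C_0p)$. The term $-\varepsilon a_b$ provided by (17) cancels the term $\kappa C_0pa_b$, and we get
$$\mathbb E_b\Delta_b+\kappa\,\mathbb E_b\Delta_b^2\le Q_b,\qquad\text{where }\ Q_b=\mathbb E_b\Big(\varepsilon c_b+\frac\varepsilon p\big((\Gamma^*_{\tau_b})^2+(\Gamma^*_{\tau_{b+1}})^2\big)\Big)\ge0.$$
By (18) and Lemma 4.2, $\mathbb E\sum_bQ_b\le C\varepsilon(nw+p^2)/p$.

Apply Lemma 4.3 with $x=3/(\kappa\eta)$, and Markov's inequality to $\sum_bQ_b$ and to $\Xi$. With probability at least $1-\eta$, we have both
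$$\max_{b'}\sum_{b\le b'}\Delta_b\le\frac C\eta\Big(\frac p\varepsilon+\frac{\varepsilon nw}p\Big)\qquad\text{and}\qquad\Xi\le\frac{96\,nw}\eta.\tag{20}$$

It remains to treat the times inside a block. For $s\le k\le\tau$, inequality (12) with $G=A_k$ and $c=A_s(y)$, combined with (13), gives
$$\omega\big(A_k(\rho S_{0,k})-A_s(y)\big)\le\omega\rho W_k-\varepsilon D_k\le123a.$$
Also $|A_s(y)-V_s(y)|\le a$ and $V_0=A_0$. Summing (19) over the earlier blocks, we find
$$\max_{0\le k\le n}\omega\big(A_k(\rho S_{0,k})-A_0(0)\big)\le\max_{b'}\sum_{b<b'}\Delta_b+124\,\big(16p+\sqrt\Xi\big).$$
Since $\sqrt{nw}\le p/\varepsilon+\varepsilon nw/p$ and $n\le m$, the proposition follows from (20). ∎

### 4.5. Proof of Proposition 2.1

The processes below stay in one set for a random time, like the Markov chains of Doukhan, Massart and Rio [9].

Let $1/3\ge u_0\ge u_1\ge\dots\ge u_n=0$, and $u_l=0$ for $l>n$. Consider a Poisson family of integer intervals, in which each interval of length $l\in\{1,\dots,n\}$ has intensity $\lambda_l=(u_{l-1}-u_l)/l$. Let $I_i$ be the indicator that $i$ is covered. Put $X_i=I_i+U_i$, where the $U_i$ are uniform on $(0,1)$, independent of each other and of the intervals. This process is strictly stationary.

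The mean number of intervals containing both $0$ and $l$ is
$$\chi_l=\sum_{j>l}(j-l)\lambda_j\le u_l,$$
and $\chi_0=u_0$. For $l\ge1$, removing these intervals makes $(X_i)_{i\le0}$ and $(X_i)_{i\ge l}$ independent. It changes them with probability at most $u_l$. Hence $\beta_l\le3u_l$.

Let $\mathcal H$ consist of the functions $\mathbf 1_A-\mathbb P(X_1\in A)$, where $A\subset(1,2)$ is a finite union of intervals with rational endpoints and total length at most $\sigma^2/n$. A sum of $k\le n$ terms has variance at most $k^2\,\mathbb P(X_1\in A)\le k\sigma^2$, so (4) holds. The sample points lying in $(1,2)$ can be covered by such sets with arbitrarily small length. Therefore $Z=I_1+\dots+I_n$ almost surely, and $\mathbb EZ\le nu_0$.

(i) Take $u_l=\frac13\min(z/n,b_l)$ for $l<n$. We have
$$\operatorname{Cov}(I_0,I_l)=e^{-2u_0}(e^{\chi_l}-1)\ge\chi_l/2.$$
Thus $\operatorname{Var}Z\ge\frac12\sum_J\lambda_{|J|}\,|J\cap[1,n]|^2$, where $J$ ranges over the intervals. At most $2n$ intervals of length $l$ meet $[1,n]$, and their overlaps add up to $nl$. By the Cauchy–Schwarz inequality, the squares of these overlaps add up to at least $nl^2/2$. Hence
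$$\operatorname{Var}Z\ge\frac n4\sum_{l=1}^nl\,(u_{l-1}-u_l)=\frac n4\sum_{l<n}u_l=\frac1{12}\sum_{l<n}\min(z,nb_l).$$

(ii) Take $u_l=b_q/3$ for $l<q$ and $u_l=0$ otherwise. Then $\mathbb EZ\le q/3$. At least $n$ intervals of length $q$ have $q/2$ or more points in $[1,n]$. Therefore
$$\mathbb P(Z\ge q/2)\ge1-\exp\Big(-\frac{nb_q}{3q}\Big)\ge\frac{nb_q}{4q}.\qquad∎$$

### 4.6. Proof of Theorem 3.1

Here the constants $c,C$ may depend on $s,M,B,\theta,\pi$ and on the basis. We may assume that $n$ is large. We use three known facts.

- For $1\le r\le\infty$, $\|\sum_ka_k\psi_{jk}\|_r\le C2^{j(1/2-1/r)}|a|_r$, and likewise for $\varphi$ ([23], Lemma 2.1).
- If $\sum(l+1)^{\pi-2}\beta_l<\infty$, $f$ is bounded and $2^j\le n$, then $\mathbb E|\hat\zeta'_j-\zeta_j|_\pi^\pi\le Cr_j^\pi$, and likewise for the scaling coefficients ([23], Proposition 4.1).
- If $\mu\ge1$ and $\sum(l+1)^{\mu-1}\beta_l<\infty$, there is a function $b\ge0$ with $\mathbb Eb^\mu(X_1)\le C$ such that $\operatorname{Var}\sum_{i\le k}h(X_i)\le4k\,\mathbb E(bh^2)(X_1)$ for all $k$ and all bounded $h$ ([24]; see also [23], Lemma 2.2 and Theorem 2.1).

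**Decomposition.** Put $\nu_j=|\hat\zeta_j-\zeta_j|_\pi$ and $d_j=|\hat\zeta'_j-\hat\zeta''_j|_\pi$. Both have $\mathbb L_\pi$-norm at most $Cr_j$. Let $j_s$ be the least integer such that $M2^{-j_s(s+1/2)}\le n^{-1/2}/4$. Then $2^{j_s}$ is of order $n^{1/(1+2s)}$, and $|\zeta_j|_\pi\le r_j/4$ for $j\ge j_s$.

The $l_\pi$-error at a level $j\le j_1$ is at most $\nu_j+d_j+r_j$, whether or not the level is kept. It is also at most $|\zeta_j|_\pi+\nu_j\mathbf 1\{j\text{ is kept}\}$. Using the first bound below $j_s$ and the second one from $j_s$ on, we get $\|\hat f-f\|_\pi\le C(T_1+T_2)$, where
$$T_1=|\hat\alpha_0-\alpha_0|_\pi+\sum_{j<j_s}2^{j(\frac12-\frac1\pi)}(\nu_j+d_j+r_j)+2^{-j_ss},\qquad T_2=\sum_{j=j_s}^{j_1}\frac{\nu_j}{r_j}\mathbf 1\{j\text{ is kept}\}.$$
By Minkowski's inequality, $\mathbb ET_1^\pi\le Cn^{-s\pi/(1+2s)}$.

**Reduction of $T_2$ to deviations from the mean.** Let $j_s\le j\le j_1$. The vectors $(\psi_{jk}(X_i)-\zeta_{jk})_k$ have $l_\pi$-norm at most $C2^{j/2}$. Apply Lemma 4.1 to them at time $n$, and then Jensen's inequality. Since $\sum\beta_l<\infty$, this gives
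$$\mathbb Ed_j\ge\mathbb E|\hat\zeta'_j-\zeta_j|_\pi-C2^{j/2}/n\ge\mathbb E\nu_j-r_j/4.$$
Put $\Omega_j=(|\nu_j-\mathbb E\nu_j|+|d_j-\mathbb Ed_j|)/r_j$. If level $j$ is kept, then $\nu_j>d_j+3r_j/4$, and hence $\Omega_j>1/2$. As $\nu_j/r_j\le C+\Omega_j$,
$$T_2\le C\sum_{j=j_s}^{j_1}\Omega_j\mathbf 1\{\Omega_j>1/2\}.\tag{21}$$

**Application of Theorem 2.1.** By duality, $2n\nu_j$ and $nd_j$ are suprema of the form considered in Section 2.2. The functions are the centered versions of $h=\sum_ka_k\psi_{jk}$, where $a$ ranges over a countable dense subset of the unit ball of the dual of $l_\pi$. For $d_j$, the sign is reversed on the second half of the sample. In both cases $U=C2^{j/2}$ and $\mathbb EZ\le Cnr_j$.

Fix $\mu\in(\pi/2,\ 1+\theta)$. Since $|a|_2\le1$, we have $\mathbb Eh^2(X_1)\le M$. Hölder's inequality then gives $\mathbb E(bh^2)(X_1)\le C\|h\|_\infty^{2/\mu}$. So (4) holds with $\sigma^2=C2^{j/\mu}$.

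Put $z=nr_j2^{-j/2}\ge n^{1/\pi}$ and $\ell=\lceil n^{1/(2+\theta)}\rceil\le2z$. Splitting the sum in (3) at $\ell$, we bound it by $CU(\ell z+n\ell^{-\theta})\le CU\ell z$. Since $2+\theta>\pi$ and $j\ge j_s$,
$$\frac v{(nr_j)^2}\le C2^{-j(2/\pi-1/\mu)}+\frac{C\ell}z\le Cn^{-c}.$$

Fix $\gamma\in(\pi,\ 2+\theta)$. For $x\ge1/2$, apply (2) with $t=(2xn^{1/\pi})^\eta$ and $q=\lfloor c'xz/t\rfloor$, where $\eta$ and $c'$ are small constants. For large $n$, uniformly in $x$, we have
$$K(\sqrt{tv}+qUt)\le xnr_j/2,\qquad q\ge c\,(xn^{1/\pi})^{1-\eta}.$$
If moreover $(1-\eta)(2+\theta)\ge\gamma$, it follows that
$$\mathbb P(\Omega_j>x)\le2e^{-t}+Cnq^{-(2+\theta)}\le Cn^{1-\gamma/\pi}x^{-\gamma}.\tag{22}$$

By (21) and (22), $\mathbb P(T_2\ne0)\le Cn^{1-\gamma/\pi}\log n\to0$. This proves (i). Under the assumption of (ii) we can choose $\gamma>\pi+\pi^2/2$. Integrating (22), we obtain
$$\mathbb ET_2^\pi\le C(\log n)^\pi\,n^{1-\gamma/\pi}\le Cn^{-\pi/2},$$
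which proves (ii). ∎
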